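\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Do}{\mathcal{D}_0}
\newcommand{\fs}{f_{\theta_\star}}
\newcommand{\ncal}{n_{\mathrm{cal}}}

\title{From Conformal Predictions to Confidence Regions\\ by a Straight Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Conformal Confidence Regions (\texttt{CCR}), introduced by Guille-Escuret and Ndiaye, turn prediction intervals into a finite-sample confidence region for a model parameter by a vote. The long step in the original coverage proof reduces an infinite-dimensional optimization problem to two-valued functions through an infinite sequence of rearrangements. We give a short, self-contained proof that needs no such reduction. The definition of the worst-case bound already places a straight line below the binomial tail, and it suffices to take its expectation. Choosing a tangent line then solves the worst-case problem exactly. The proof covers black-box and split conformal intervals with the original constants. One optional variant of the split bound is false under its stated hypothesis; we give a counter-example and prove it under a conditional hypothesis.
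\end{abstract}

\section{Introduction}

Confidence regions for the parameter of a regression model usually rest on a known noise distribution or on a large-sample approximation. Conformal prediction (CP) needs neither, but it covers the next observation rather than the parameter. \citet{ccr}, hereafter GN, connect the two problems. They evaluate a prediction interval at several unlabelled inputs and keep the parameters that agree with enough of these intervals. Their main result is that this region has finite-sample coverage under a condition on the sign of the noise alone.

The difficulty is that all the intervals come from the same data, so the votes are dependent. GN handle this by deforming an arbitrary dependence into an extremal one. Our objective is a proof of the same guarantees

\qquad \emph{by pointwise inequalities and expectations, without transforming any distribution.}

\paragraph{Background}
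The model is $Y=\fs(X)+\xi$, with input $X\in\mathbb{R}^d$, real noise $\xi$ and unknown parameter $\theta_\star$. From observed data $\Do$, which include any auxiliary randomness, a CP method builds sets $\Gamma(x)$ such that
\begin{equation}
\label{eq:cp}
\PP\big(Y\in\Gamma(X)\big)\geq 1-\alpha,\qquad \alpha\in(0,1).
\end{equation}
We also have unlabelled inputs $X_1,\dots,X_n$, each pair $(\Do,X_i)$ being distributed as $(\Do,X)$. We say that \emph{sampling is independent} if $\Do,(X,Y),X_1,\dots,X_n$ are independent.

\paragraph{Contributions}
GN state their coverage guarantee as a series of propositions: Proposition 2.3 for the noise-free output, and Propositions 3.1, 3.4 and 3.5 for the parameter. These appear below as Proposition~\ref{prop:noise} and Theorem~\ref{thm:main}.
\begin{enumerate}
\item We prove these guarantees from first principles. The simplification is in the worst-case bound, where a comparison of two slopes replaces GN's Lemma 3.3 and its entire proof. The other parts were already short, and we include direct proofs of the results they imported.
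\item We solve the worst-case problem explicitly (Proposition~\ref{prop:exact}). This recovers the extremal distribution of Lemma 3.3, shows that its upper atom can always be taken at $1$, and shows that the coverage bound is attained.
\item We record two necessary corrections: Lemma 3.3 must allow a constant optimizer, and the optional form of Proposition 3.5 needs more than a marginal hypothesis.
\end{enumerate}
The proofs are in Appendix~\ref{app:proofs} and the examples are in Appendix~\ref{app:examples}.

\section{Coverage of Noise-free Outputs}

We work under the two standing assumptions of GN.

\begin{assumption}
\label{ass:interval}
Each $\Gamma(x)$ is an interval, and \eqref{eq:cp} holds.
\end{assumption}

\begin{assumption}
\label{ass:noise}
For some $b>0$, both $\PP(\xi\geq0\mid\Do,X)$ and $\PP(\xi\leq0\mid\Do,X)$ are almost surely at least $b$.
\end{assumption}

For a test pair independent of $\Do$, as is implicit in GN's proof, the conditioning on $\Do$ can be dropped, which gives their formulation. Noise with conditional median zero allows $b=1/2$. Define the conditional coverages
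\[
Q=\PP\big(Y\in\Gamma(X)\mid\Do\big),\qquad Q_\star=\PP\big(\fs(X)\in\Gamma(X)\mid\Do\big).
\]

\begin{proposition}
\label{prop:noise}
Under Assumptions~\ref{ass:interval} and~\ref{ass:noise}, $b(1-Q_\star)\leq 1-Q$ almost surely. In particular,
\[
\PP\big(\fs(X)\in\Gamma(X)\big)\geq 1-\alpha/b .
\]
\end{proposition}

From now on, $\alpha'>0$ and $c>0$ are any constants such that
\begin{equation}
\label{eq:constants}
\EE[Q_\star]\geq\mu:=1-\alpha',\qquad\quad c\,(1-Q_\star)\leq 1-Q\quad\text{almost surely}.
\end{equation}
By Proposition~\ref{prop:noise}, one can always take $\alpha'=\alpha/b$ and $c=b$. GN's optional Assumption 2.4 says that one can take $\alpha'=\alpha$.

\section{Coverage of the Model Parameter}

\paragraph{The voting region}
For $k\in\{1,\dots,n\}$, the \texttt{CCR} region is
\[
\Theta_k=\big\{\theta:\ f_\theta(X_i)\in\Gamma(X_i)\text{ for at least $k$ indices } i\big\}.
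\]
Let $F_k(p)=\PP(\mathrm{Bin}(n,p)\geq k)$. This function is continuous and nondecreasing on $[0,1]$, with $F_k(0)=0$ and $F_k(1)=1$. Under independent sampling, the votes for $\theta_\star$ are i.i.d.\ Bernoulli$(Q_\star)$ given $\Do$, so
\begin{equation}
\label{eq:mixture}
\PP(\theta_\star\in\Theta_k)=\EE\big[F_k(Q_\star)\big].
\end{equation}
For $0\leq v\leq\mu\leq u\leq1$ with $v<u$, the chord of $F_k$ over $[v,u]$ has at $\mu$ the height
\[
S(u,v,k)=\frac{(u-\mu)F_k(v)+(\mu-v)F_k(u)}{u-v}.
\]

\paragraph{Split intervals}
In split CP, a training set determines a conformity score $C(y,\hat f(x))$. The score is evaluated on $\ncal$ i.i.d.\ copies of $(X,Y)$, independent of the training set. Put
\[
i_\alpha=\lceil(1-\alpha)(\ncal+1)\rceil,\qquad j_\alpha=\ncal+1-i_\alpha=\lfloor\alpha(\ncal+1)\rfloor,
\]
and let $\tau$ be the $j_\alpha$-th smallest calibration score. Then $\Gamma(x)$ is the convex hull of $\{y:C(y,\hat f(x))\geq\tau\}$. Ties are allowed. We suppose $j_\alpha\geq1$, since otherwise $\Gamma(x)=\mathbb{R}$ and the coverage is $1$.

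\begin{theorem}[Coverage of \texttt{CCR}]
\label{thm:main}
Let $\alpha'$ and $c$ satisfy \eqref{eq:constants}, and let $k\in\{1,\dots,n\}$.
\begin{enumerate}
\item[(i)] \textbf{Randomized Markov.} If $U\sim\mathrm{Unif}(0,n-k+1)$ is independent of the data, then
\[
\PP\big(\theta_\star\in\Theta_{k+\lfloor U\rfloor}\big)\geq 1-\frac{n\alpha'}{n-k+1}.
\]
\item[(ii)] \textbf{Worst case.} If sampling is independent and $\alpha'<1$, then
\[
\PP(\theta_\star\in\Theta_k)\geq s_k:=\inf_{0\leq v<\mu<u<1}S(u,v,k).
\]
\item[(iii)] \textbf{Split.} If sampling is independent and $\Gamma$ comes from split CP, then
\[
\PP(\theta_\star\in\Theta_k)\geq H(k):=\EE\left[F_k\left(\Big(1-\frac{1-W}{c}\Big)_+\right)\right],\qquad W\sim\mathrm{Beta}(i_\alpha,j_\alpha).
\]
\end{enumerate}
\end{theorem}

Choosing the largest $k$ whose bound is at least $1-\beta$ gives GN's three confidence regions of level $1-\beta$.

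\subsection{Black-Box Intervals}

The reason for (ii) is geometric. By the definition of $s_k$, no chord of $F_k$ passes below the point $(\mu,s_k)$. Some line through that point therefore stays below the graph:
\begin{equation}
\label{eq:line}
F_k(p)\geq s_k+\lambda(p-\mu)\quad\text{for all }p\in[0,1],\qquad\text{with }\lambda\geq0.
\end{equation}
Part (ii) is the expectation of \eqref{eq:line} at $p=Q_\star$. We never need to know whether a worst distribution exists or what it looks like. It can nevertheless be read off from a tangent line.

\begin{proposition}[Exact worst case]
\label{prop:exact}
Let $0<\alpha'<1$. Over all random variables $R\in[0,1]$ with $\EE[R]\geq\mu$, the minimum of $\EE[F_k(R)]$ exists and equals
\[
s_k=1-\alpha'\max_{0\leq v\leq\mu}\frac{1-F_k(v)}{1-v}.
\]
It is attained by putting mass $\alpha'/(1-v)$ at a maximizer $v$ and the remaining mass at $1$.
\end{proposition}

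When the law of $\Do$ has no atoms, as GN's proof supposes, this optimizer can be realized as a function of $\Do$. We thus obtain their Lemma 3.3 with $u=1$, except that $v=\mu$ must be allowed. Indeed, for $k=n\geq2$ the function $F_n(p)=p^n$ is strictly convex and increasing, so the constant $\mu$ is the only optimizer. This also explains why (ii) has an infimum where GN write a minimum. The value $s_n=(1-\alpha')^n$ is their Proposition 3.2.

\subsection{Split Conformal Intervals}

With $c=b$, part (iii) is GN's Proposition 3.5 under the standing assumptions. The positive part is the truncation they use when evaluating $H(k)$.

GN also state the bound with $c=1$ under their Assumption 2.4. That assumption controls only the mean of $Q_\star$, and the claim is false as stated: in Appendix~\ref{app:counter} it promises coverage $0.9$ for a region whose coverage is $0.5$. Theorem~\ref{thm:main} proves the bound with $c=1$ under the conditional hypothesis $Q_\star\geq Q$. Parts (i) and (ii) hold under Assumption 2.4 as it stands.

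\begin{remark}[\textbf{PAC bound}]
\label{rem:pac}
GN's high-probability guarantee follows from the same proof. In the setting of (iii), let $\delta\in(0,1)$ and suppose $\tilde\alpha:=\alpha+\sqrt{\log(1/\delta)/\ncal}\leq b$. With probability at least $1-\delta$,
\[
\PP(\theta_\star\in\Theta_k\mid\Do)\geq F_k(1-\tilde\alpha/b).
\]
\end{remark}

\section{Related Work}

\paragraph{Conformal prediction and voting}
The method and its guarantees are due to \citet{ccr}. The sign argument behind Proposition~\ref{prop:noise} is theirs, and it appears earlier for conditional medians and quantiles in \citet[Theorem 6 and Remark 3.3]{medarametla}; we only write it pointwise. Voting among uncertainty sets was studied by \citet{cherubin} and \citet{gasparin}. Our proof of (i) is the integer case of the randomized Markov inequality of \citet{ramdas}. The Beta law and the PAC bound for split CP are known from \citet{vovk}, and our proof of (iii) uses the classical order-statistic argument for tolerance limits \citep{wilks}.

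\paragraph{Extremal distributions}
The only earlier proof of (ii) that we know is GN's. It cuts the domain of $\Do$ into four pieces and balances their means by the intermediate value theorem. It then transports one part onto another by a quantile map for the dictionary order, iterates, and passes to a limit. One could instead quote the general reduction of moment problems to finitely supported laws \citep{richter,kemperman}. One could also apply Jensen's inequality to the convex envelope of $F_k$, after showing that the envelope is nondecreasing and is the infimum of the chords. Both alternatives still pass through a reduction from arbitrary mixtures to two points, which our proof avoids.

The devices we use are classical. Bounding an expectation by an affine minorant is the dual approach to moment problems \citep{isii,kemperman}. Choosing a slope between two families of difference quotients is the step familiar from Jensen's inequality and the Hahn--Banach theorem. Tangent lines are a standard tool for functions with one inflection point. Our contribution is their application to \texttt{CCR} and the resulting explicit bound.

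\section{Application to the Choice of the Threshold}

GN estimate $s_k$ by a grid search over $(u,v)$. By Proposition~\ref{prop:exact}, the condition $s_k\geq1-\beta$ is equivalent to the one-variable polynomial inequality
\[
\alpha'\big(1-F_k(v)\big)\leq\beta(1-v)\qquad\text{for all }v\in[0,1-\alpha'].
\]
For example, with $n=3$ and $k=2$ we have $(1-F_2(v))/(1-v)=(1-v)(1+2v)$, which is largest at $v=1/4$. For $\alpha'\leq3/4$ the worst-case miscoverage is therefore $9\alpha'/8$, whereas Markov's inequality gives $3\alpha'/2$. With $\alpha'=\alpha/b$, the standing assumptions and independent sampling justify no larger fixed threshold than this criterion allows (Appendix~\ref{app:sharp}).

\paragraph{Conclusion}
The coverage of \texttt{CCR} follows from a sign argument, a count, a line below the binomial tail and a uniform order statistic. No optimization over distributions and no continuity of the data are needed.

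\begin{thebibliography}{99}

\bibitem[Cherubin(2019)]{cherubin}
G.~Cherubin. Majority vote ensembles of conformal predictors. \emph{Machine Learning}, 108, 2019.

\bibitem[Gasparin and Ramdas(2024)]{gasparin}
M.~Gasparin and A.~Ramdas. Merging uncertainty sets via majority vote. arXiv:2401.09379, 2024.

\bibitem[Guille-Escuret and Ndiaye(2024)]{ccr}
C.~Guille-Escuret and E.~Ndiaye. From conformal predictions to confidence regions. arXiv:2405.18601, 2024.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem[Isii(1962)]{isii}
K.~Isii. On sharpness of Tchebycheff-type inequalities. \emph{Annals of the Institute of Statistical Mathematics}, 14, 1962.

\bibitem[Kemperman(1968)]{kemperman}
J.~H.~B. Kemperman. The general moment problem, a geometric approach. \emph{Annals of Mathematical Statistics}, 39, 1968.

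\bibitem[Medarametla and Cand\`es(2021)]{medarametla}
D.~Medarametla and E.~Cand\`es. Distribution-free conditional median inference. arXiv:2102.07967, 2021.

\bibitem[Ramdas and Manole(2023)]{ramdas}
A.~Ramdas and T.~Manole. Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611, 2023.

\bibitem[Richter(1957)]{richter}
H.~Richter. Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. \emph{Bl\"atter der DGVFM}, 3, 1957.

\bibitem[Vovk(2012)]{vovk}
V.~Vovk. Conditional validity of inductive conformal predictors. In \emph{Asian Conference on Machine Learning}, 2012.

\bibitem[Wilks(1941)]{wilks}
S.~S. Wilks. Determination of sample sizes for setting tolerance limits. \emph{Annals of Mathematical Statistics}, 12, 1941.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

The first two subsections contain the whole proof of the coverage guarantee. The last two prove the complements.

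\subsection{The noise-free output}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Condition on $(\Do,X)$. If $\fs(X)$ lies to the left of the interval $\Gamma(X)$, so does $Y$ whenever $\xi\leq0$. If it lies to the right, so does $Y$ whenever $\xi\geq0$. Hence
\[
b\,\mathbf{1}\{\fs(X)\notin\Gamma(X)\}\leq\PP\big(Y\notin\Gamma(X)\mid\Do,X\big).
\]
Taking expectations given $\Do$ yields the first claim. Taking expectations again and using \eqref{eq:cp} yields the second.
\end{proof}

\subsection{The model parameter}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(i)} Let $r=n-k+1$, and let $N$ count the indices with $\fs(X_i)\notin\Gamma(X_i)$, so that $\EE[N]\leq n\alpha'$. The region misses $\theta_\star$ exactly when $r-\lfloor U\rfloor\leq N$. Since $r-\lfloor U\rfloor$ is uniform on $\{1,\dots,r\}$ and independent of $N$, this has probability $\EE[\min(N,r)]/r\leq n\alpha'/r$.

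\medskip
\textbf{(ii)} For $0\leq v<\mu<u<1$, the inequality $S(u,v,k)\geq s_k$ rearranges to
\[
\frac{s_k-F_k(v)}{\mu-v}\leq\frac{F_k(u)-s_k}{u-\mu}.
\]
Let $\lambda$ be the supremum of the left side over $v$. It lies between the two sides for all $u$ and $v$, and $v=0$ shows that $\lambda\geq s_k/\mu\geq0$. Thus $F_k(p)\geq s_k+\lambda(p-\mu)$ for $p\notin\{\mu,1\}$, and by continuity on all of $[0,1]$. By \eqref{eq:mixture},
\[
\PP(\theta_\star\in\Theta_k)=\EE[F_k(Q_\star)]\geq s_k+\lambda\big(\EE[Q_\star]-\mu\big)\geq s_k .
\]

\medskip
\textbf{(iii)} Condition on the training set. Let $\Phi$ be the distribution function of the score and $\Phi^{-1}(t)=\inf\{z:\Phi(z)\geq t\}$. An output outside $\Gamma(X)$ has score below $\tau$, so $1-Q\leq\Phi(\tau-)$. Now $\tau$ is distributed as $\Phi^{-1}(V)$, where $V$ is the $j_\alpha$-th smallest of $\ncal$ independent uniform variables on $(0,1)$, and $\Phi(\Phi^{-1}(V)-)\leq V$. Hence $Q$ stochastically dominates $W=1-V\sim\mathrm{Beta}(i_\alpha,j_\alpha)$, whatever the training set. By \eqref{eq:constants}, $Q_\star\geq(1-(1-Q)/c)_+$. Since $F_k$ is nondecreasing, \eqref{eq:mixture} gives the claim.
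\end{proof}

\subsection{The exact worst case}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Write $F=F_k$. For $v\in[0,\mu]$, the law with mass $\alpha'/(1-v)$ at $v$ and the rest at $1$ has mean $\mu$, and under it the expectation of $F$ is
\[
S(1,v,k)=1-\alpha'\,\frac{1-F(v)}{1-v}.
\]
We exhibit one $v\in[0,\mu]$ and a nondecreasing affine function $L\leq F$ with $L(\mu)=S(1,v,k)$. Every feasible $R$ then satisfies $\EE[F(R)]\geq L(\EE[R])\geq S(1,v,k)$, so this law is optimal.

For $k=1$, take $v=0$ and $L(p)=p\leq1-(1-p)^n$.

For $k\geq2$, let $L_t$ be the tangent to $F$ at $t$. From
\[
F'(p)=k\binom nk p^{k-1}(1-p)^{n-k}
\]
we see that $L_0\equiv0$, that $F$ is convex on $[0,p_0]$, and that it is strictly concave on $[p_0,1]$, where $p_0=(k-1)/(n-1)$. Let $v$ be the largest $t\in[0,\mu]$ with $L_t(1)\leq1$, and put $L=L_v$. By continuity, either $v=\mu$ or $L(1)=1$. In both cases $L(\mu)=S(1,v,k)$. Moreover $v<p_0$, since otherwise strict concavity would give $L(1)>F(1)=1$. So $F\geq L$ on $[0,p_0]$ by convexity. On $[p_0,1]$, the function $F-L$ is concave and nonnegative at both ends, hence nonnegative.

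Finally, this minimum equals $s_k$. Each chord height in the definition of $s_k$ is the value of a feasible two-point law, so $s_k\geq S(1,v,k)$. Conversely, $S(1,v,k)$ is a limit of such heights.
\end{proof}

\subsection{The PAC bound}

\begin{proof}[Proof of Remark~\ref{rem:pac}]
The inequality of \citet{hoeffding} states that $\PP(\mathrm{Bin}(m,p)\leq m(p-\varepsilon))\leq e^{-2m\varepsilon^2}$ for $\varepsilon>0$. Take $V$ as in the proof of (iii). Since $j_\alpha-1\leq\alpha\ncal$,
\[
\PP(Q<1-\tilde\alpha)\leq\PP(V>\tilde\alpha)=\PP\big(\mathrm{Bin}(\ncal,\tilde\alpha)\leq j_\alpha-1\big)\leq\delta^2\leq\delta .
\]
When $Q\geq1-\tilde\alpha$, Proposition~\ref{prop:noise} gives $Q_\star\geq1-\tilde\alpha/b$. The conditional coverage of $\Theta_k$ is $F_k(Q_\star)$, and the claim follows.
\end{proof}

\section{Examples}
\label{app:examples}

\subsection{Sharpness of the worst-case bound}
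\label{app:sharp}

Let $0<\alpha<b\leq1$ and $\alpha'=\alpha/b$. Take $X\sim\mathrm{Unif}(0,1)$, $f_\theta(x)=\theta x$ and $\theta_\star=0$. Independently of $X$, let $\xi$ equal $0$ with probability $b$ and $1$ otherwise, so that Assumption~\ref{ass:noise} holds. Let $R$ be a function of the first observed input having the optimal law of Proposition~\ref{prop:exact}. Set $\Gamma(x)=[0,1]$ if $x\leq R$, and $\Gamma(x)=\{1\}$ otherwise.

Then $\PP(Y\notin\Gamma(X))=b\,\EE[1-R]=\alpha$, so Assumption~\ref{ass:interval} holds, and $Q_\star=R$. Under independent sampling, \eqref{eq:mixture} shows that the coverage of $\Theta_k$ is exactly $s_k$.

\subsection{Counter-example to the split bound under a marginal hypothesis}
\label{app:counter}

Take $X\equiv1$, $f_\theta(x)=\theta x$, $\theta_\star=1$ and $\xi\sim\mathrm{Unif}(-1,1)$, so that $b=1/2$. Run split CP with $\hat f=0$, score $C(y,\hat y)=-|y-\hat y|$, level $\alpha=1/2$ and a single calibration output $Y'\sim\mathrm{Unif}(0,2)$. Then $i_\alpha=j_\alpha=1$ and $\Gamma(X)=[-Y',Y']$.

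This interval contains $\fs(X)=1$ with probability $1/2=1-\alpha$, so GN's Assumption 2.4 holds. The inputs are constant, hence independent, and all votes coincide. Every $\Theta_k$ therefore has coverage $1/2$. Yet for $n=9$ and $k=1$, the bound with $c=1$ would be
\[
\int_0^1\big(1-(1-p)^9\big)\,dp=\frac{9}{10}.
\]

\end{document}
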